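# Bounding InfoNCE with Centered Kernel Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Li, Pogodin, Sutherland and Gretton that InfoNCE upper bounds a self-supervised loss built from the Hilbert-Schmidt Independence Criterion (HSIC). The proof reweights the negative examples by one plus a multiple of the centered kernel, then uses $e^x\ge1+x$ and Jensen's inequality once each. The resulting bound has no error term and needs no small-variance assumption. At low temperatures it nearly doubles the coefficient of the HSIC penalty, reaching the optimal value asymptotically. The original statement contains a remainder whose sign is reversed by a slip in its derivation, and our short proof strengthens the statement with that slip corrected. A longer argument in the appendix shows that the inequality also holds exactly as printed.

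## 1 Introduction

Contrastive methods learn image representations by comparing two views of one image against views of other images, usually through the InfoNCE loss [1, 2]. This loss was introduced as a bound on mutual information, but mutual information alone does not account for the quality of the learned features [3]. Li et al. [4] offered an explanation in terms of kernel dependence. Their central theoretical result, Theorem B.1, compares InfoNCE with

$$-\mathrm{HSIC}(Z,Y)+\gamma\,\mathrm{HSIC}(Z,Z),$$

where $Z$ is the representation and $Y$ is the identity of the source image.

Their proof treats the exponential and the logarithm in InfoNCE separately. It bounds the exponential by a quadratic, using the roots of that quadratic and a fifth-order Taylor polynomial. It then bounds the logarithm by a rational function, which creates a remainder, and finally compares a variance with $\mathrm{HSIC}(Z,Z)$. We replace all three steps by one change of the distribution of negative examples. After this change, Jensen's inequality cancels the logarithm against the exponential, and $\mathrm{HSIC}(Z,Z)$ appears directly.

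This note makes three contributions:

- We prove the bound in a few lines, for every bounded kernel, with the original $\gamma$ and no error term (Theorem 3.1).
- The same lines give a larger coefficient. At temperature $0.1$ it rises from $0.0475$ to $0.09$, and no value above $0.1$ is possible.
- We settle the sign of the remainder in [4]. The printed version cannot follow from the properties of the kernel used there, but it does follow from positive definiteness (Theorem 3.2).

## 2 Background

### 2.1 Self-supervised learning

We use the setting of [4]. The identity $Y$ is uniform on $N$ images, and $Z$ is the representation of a random view of image $Y$. A positive pair consists of two conditionally independent views of the same image, and $\mathbb E_{\rm pos}$ averages over such pairs. Otherwise, primes denote independent copies, $\mathbb E'$ averages over $Z'$ alone, and $\mathbb E$ averages over everything. Abbreviating $k=k(Z,Z')$, the population InfoNCE loss [4, 5] is

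$$\mathcal L_{\rm InfoNCE}=-\mathbb E_{\rm pos}[k]+\mathbb E\log\mathbb E'[e^{k}].\tag{1}$$

The kernel is $k(z,z')=\langle\phi(z),\phi(z')\rangle$, for a measurable feature map into a separable Hilbert space, and satisfies $|k|\le k^{\max}$. The kernel on identities is $l(y,y')=l_0+N\,\mathbb I[y=y']$, which is the normalization $\Delta l=N$ of [4].

### 2.2 Hilbert-Schmidt Independence Criterion

HSIC [6] is the squared Hilbert-Schmidt norm of the cross-covariance of two feature maps. In terms of kernels,

$$\mathrm{HSIC}(Z,Y)=\mathbb E[k\,l(Y,Y')]-2\,\mathbb E[k\,l(Y,Y'')]+\mathbb E[k]\,\mathbb E[l(Y,Y')].\tag{2}$$

Two independent identities agree with probability $1/N$. The first term is therefore $\mathbb E_{\rm pos}[k]+l_0\mathbb E[k]$, and the other two sum to $-(1+l_0)\mathbb E[k]$. This recovers the identity $\mathrm{HSIC}(Z,Y)=\mathbb E_{\rm pos}[k]-\mathbb E[k]$ of [4], so the regularizer implicit in InfoNCE is

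$$R:=\mathcal L_{\rm InfoNCE}+\mathrm{HSIC}(Z,Y)=\mathbb E\log\mathbb E'[e^k]-\mathbb E[k].\tag{3}$$

Write $\phi=\phi(Z)$, $\phi'=\phi(Z')$ and $m=\mathbb E\phi$, and let $C$ be the covariance operator of $\phi$. The *centered kernel* $\tilde k=\langle\phi-m,\phi'-m\rangle$ has mean zero in each argument, and $k-\tilde k$ is a sum of functions of one argument. Hence

$$H:=\mathrm{HSIC}(Z,Z)=\|C\|_{HS}^2=\mathbb E[\tilde k^2]=\mathbb E[\tilde k\,k].\tag{4}$$

### 2.3 Bounds on InfoNCE

Let $K=\max\{1,k^{\max}\}$. Li et al. define $\gamma$ by $2K=(1+\sqrt{1-4\gamma})/(2\gamma)$, that is,

$$\gamma=\frac{2K-1}{4K^2}.\tag{5}$$

With $v=\mathrm{Var}_{Z'}[k(Z,Z')]$, their Theorem B.1 is printed as

$$-\mathrm{HSIC}(Z,Y)+\gamma\,\mathrm{HSIC}(Z,Z)\le\mathcal L_{\rm InfoNCE}-\varepsilon,\qquad\varepsilon=\mathbb E\,\frac{(\gamma v)^2}{1+\gamma v}\ge0.\tag{6}$$

The derivation invokes $\log(1+x)\ge x-x^2/(1+x)$, but carries the last term forward with a plus sign. What it establishes is (6) with $\mathcal L_{\rm InfoNCE}+\varepsilon$ on the right. We call this the *corrected statement*. It suffices for the conclusion drawn in [4, Eq. (8)], where the remainder is an error term that is negligible for small variance.

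Among related results, Waida et al. [7] compare InfoNCE with kernel losses through Jensen's inequality, and Zhao et al. [8] bound InfoNCE from above by kernel discrepancies. Bach's self-concordance inequality [9, Proposition 1], applied to a cumulant generating function, offers another way to avoid the remainder, with a coefficient slightly above $\gamma$. That route needs a third-derivative estimate, the integration of a differential inequality, and the comparison of variance with HSIC.

Our argument is an instance of the Gibbs, or Donsker-Varadhan, variational principle [10], with relative entropy bounded by the $\chi^2$ divergence. Weights that are affine in a centered score are familiar from variance regularization in robust optimization [11]. What we add is the choice of the centered kernel as that score. The proof below does not assume any of these results.

## 3 Bounding InfoNCE by reweighting negatives

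Applying Jensen's inequality directly to (3) gives only $R\ge0$. To do better, we first give more weight to the negatives that resemble the anchor $Z$.

**Theorem 3.1.** *For every positive $b\ge k^{\max}$,*

$$-\mathrm{HSIC}(Z,Y)+\frac{b-1}{b^2}\,\mathrm{HSIC}(Z,Z)\le\mathcal L_{\rm InfoNCE}.$$

*For $b=2K$, the coefficient is the $\gamma$ of (5).*

*Proof.* Since $4\langle x,y\rangle\ge-\|x-y\|^2$, we have $\tilde k\ge-\frac14\|\phi-\phi'\|^2\ge-b$. The weight $q=1+\tilde k/b$ is therefore nonnegative, and $\mathbb E'[q]=1$. Using $e^{\tilde k/b}\ge q$, and then Jensen's inequality with weight $q$,

$$\mathbb E'[e^k]\ \ge\ \mathbb E'\big[q\,e^{k-\tilde k/b}\big]\ \ge\ \exp\mathbb E'\big[q\,(k-\tilde k/b)\big].\tag{7}$$

Take logarithms and average over $Z$. By (3) and (4),

$$R\ \ge\ \frac{\mathbb E[\tilde k\,k]}{b}-\frac{\mathbb E[\tilde k^2]}{b^2}\ =\ \frac{b-1}{b^2}\,H.\qquad\square$$

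As $\varepsilon\ge0$, the choice $b=2K$ proves the corrected statement and removes its error term.

The best choice is $b=\max\{2,k^{\max}\}$. For cosine similarity at temperature $\tau\le1/2$, we have $k^{\max}=1/\tau$, and the coefficient is $\tau-\tau^2$, compared with $\gamma=\tau/2-\tau^2/4$. No coefficient above $\tau$ is valid: for $Z$ uniform on $\{-1,1\}$ and $k(z,z')=zz'/\tau$, we get $H=1/\tau^2$ and $R=\log\cosh(1/\tau)\le1/\tau$.

### 3.1 Connection to the variance penalty

The argument also covers bounded symmetric scores that are not positive definite. In (7) and in the definition of $q$, take $b=2K$ and replace $\tilde k$ by $k-\mathbb E'[k]$, which is at least $-2K$. For every anchor, this gives

$$\log\mathbb E'[e^k]\ge\mathbb E'[k]+\gamma v.$$

Formula (2), applied to the pair $(Z,Z)$, shows that $\mathbb E[v]=H+\mathrm{Var}(\mathbb E'[k])$. Thus $R\ge\gamma\,\mathbb E[v]\ge\gamma H$. This is a one-sided counterpart, valid at any variance, of the approximation $R\approx\frac12\mathbb E[v]$ in [4, Eq. (7)].

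### 3.2 Connection to the printed statement

The argument in [4] uses only boundedness and symmetry of $k$, and these properties cannot yield the sign printed in (6). To see this, let $Z$ be uniform on four points, with score $-10$ for equal points and $10$ for distinct points. Then $\mathbb E'[k]=5$, $v=H=75$ and $\gamma=0.0475$, so

$$R\le10-5=5,\qquad\text{while}\qquad\gamma H+\varepsilon>6.3.$$

This score is not positive definite, however. For kernels as in Section 2.1, the printed statement is true.

**Theorem 3.2.** *In the setting of Section 2.1, inequality (6) holds as printed.*

The proof, in Appendix A, applies the same reweighting idea with three choices of weights. It is longer than the argument in [4], and our claim of simplicity concerns Theorem 3.1. We know of no earlier valid proof of the printed version.

## 4 Conclusions

The comparison between InfoNCE and HSIC rests on one fact: a centered kernel, rescaled and added to one, is a probability density over negative examples. Jensen's inequality under this density gives the bound of Li et al. without an error term. It also explains their constant, which is the gain $1/b$ from reweighting minus its cost $1/b^2$, evaluated at $b=2K$.

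# Appendix

## A The bound with the printed sign

Let $\lambda$ be the largest eigenvalue of $C$. We first prove two lemmas, then treat small and large $\lambda$ separately.

### A.1 General reweightings

**Lemma A.1.** *Let $f=f(Z,Z')$ be bounded, with $\mathbb E'[f]=0$.*

*(i) If $f\ge-\frac56$, then $R\ge\mathbb E[fk]-\frac{25}{32}\mathbb E[f^2]$.*

*(ii) If $f\ge-1$, then $R\ge\mathbb E[fk]-\frac12\mathbb E[f^2]-\frac15$.*

*Proof.* Put $q=1+f$, with the convention $0\log0=0$. Jensen's inequality with weight $q$ gives

$$\mathbb E'[e^k]\ge\mathbb E'\big[q\,e^{k-\log q};\,q>0\big]\ge\exp\mathbb E'[qk-q\log q].$$

Hence $R\ge\mathbb E[fk]-\mathbb E[q\log q]$.

For (i), Taylor's formula gives

$$(1+t)\log(1+t)=t+t^2\omega(t),\qquad\omega(t)=\int_0^1\frac{1-x}{1+xt}\,dx.$$

The function $\omega$ is decreasing, and $\omega(-\frac56)=\frac6{25}(5-\log6)<\frac{25}{32}$.

For (ii), the tangent bound $\log q\le q/2+\log2-1$ gives $\mathbb E[q\log q]\le\frac12\mathbb E[f^2]+\log2-\frac12$, and $\log2-\frac12<\frac15$. $\square$

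This calculation also recovers, with no error term, the coefficient $1/3$ noted in [4] for Gaussian and inverse multiquadric kernels. For these, $0\le k\le1$, so $\tilde k\ge-\frac14\|\phi-\phi'\|^2\ge-\frac12$. Taking $f=\tilde k$ and using $\omega(-\frac12)=2-2\log2<\frac23$ gives $R\ge H/3$.

### A.2 A bound from the top eigenvalue

The next proof couples two copies of $Z$ through a shared Gaussian observation. This is the midpoint construction of Zou et al. [12], whose Proposition 6 is a sharp finite-dimensional inequality of the same kind. We need only the classical fact that a density on $\mathbb R$ with variance $\sigma^2$ has differential entropy at most $\frac12\log(2\pi e\sigma^2)$ [13, Theorem 8.6.5].

**Lemma A.2.** *We have $R\ge\lambda-\delta$, where $\delta=\frac12+\frac12\log(\lambda+\frac12)$.*

*Proof.* Let $u$ be a unit eigenvector for $\lambda$, and write $\phi=\xi u+\phi_\perp$ with $\phi_\perp\perp u$. Given $Z$, draw $W\sim\mathcal N(\xi,\frac12)$. Denote its conditional density by $p(w\mid Z)$ and its marginal density by $p(w)$. Draw $Z^*$ from the posterior of $Z$ given $W$, conditionally independently of $Z$, and mark its features with a star.

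The posterior has density $p(w\mid\cdot)/p(w)$ with respect to the law of $Z$, and

$$\int p(w\mid Z)\,p(w\mid Z')\,dw=\frac1{\sqrt{2\pi}}\,e^{-(\xi-\xi')^2/2}.$$

Consequently,

$$\mathbb E'[e^k]=\mathbb E\big[\sqrt{2\pi}\,p(W)\,e^{S}\mid Z\big],$$

where

$$S=k(Z,Z^*)+\tfrac12(\xi-\xi^*)^2=\langle\phi_\perp,\phi_\perp^*\rangle+\tfrac12\big(\xi^2+(\xi^*)^2\big).$$

Since $Z$ and $Z^*$ are i.i.d. given $W$,

$$\mathbb E[S]=\mathbb E\big\|\mathbb E[\phi_\perp\mid W]\big\|^2+\mathbb E[\xi^2]\ge\|m\|^2+\lambda=\mathbb E[k]+\lambda.$$

Jensen's inequality now gives $R\ge\lambda+\frac12\log(2\pi)+\mathbb E\log p(W)$. The variance of $W$ is $\lambda+\frac12$, so the entropy bound finishes the proof. $\square$

### A.3 Proof of Theorem 3.2

Let $d=\langle m,\phi'-m\rangle$ and $G=\mathbb E[d^2]=\langle m,Cm\rangle$. Then $k-\mathbb E'[k]=\tilde k+d$ and $\mathbb E[\tilde kd]=0$, so $\mathbb E[v]=H+G$. We also have

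$$v=\langle\phi,C\phi\rangle\le K\lambda,\qquad G\le\lambda\|m\|^2,\qquad H\le\lambda\,\mathrm{Tr}\,C,\qquad\lambda\le\mathrm{Tr}\,C\le K-\|m\|^2.\tag{8}$$

Set $\theta=\gamma K\lambda/(1+\gamma K\lambda)$. The first bound in (8) gives $\varepsilon\le\theta\gamma\,\mathbb E[v]$. It therefore suffices to prove

$$R\ge T:=\gamma H+\theta\gamma(H+G).$$

**Case 1: $\theta\le\frac12$.** Take

$$f=\frac4{5K}\Big(\tilde k+\frac d3\Big)=\frac2{15K}\langle3\phi-2m,\,2\phi'-2m\rangle\ge-\frac{\|3\phi-2\phi'\|^2}{30K}\ge-\frac56.$$

Here $\mathbb E[fk]=\frac4{5K}(H+G/3)$ and $\mathbb E[f^2]=\frac{16}{25K^2}(H+G/9)$. Lemma A.1(i) and the assumption on $\theta$ give, respectively,

$$R\ge\Big(\frac4{5K}-\frac1{2K^2}\Big)\Big(H+\frac G3\Big),\qquad T\le\gamma(1+\theta)\Big(H+\frac G3\Big).$$

In terms of $c=\gamma K^2=(2K-1)/4\ge\frac14$, it remains to check that $10c\theta\le6c-1$. For $c\ge1$, this follows from $\theta\le\frac12$. For $c\le1$, the bound $\lambda\le K$ gives $\theta\le c/(1+c)$, and

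$$(6c-1)(1+c)-10c^2=(4c-1)(1-c)\ge0.$$

**Case 2: $\theta>\frac12$.** Now $\gamma K\lambda>1$ and $\gamma K<\frac12$, so $\lambda>2$ and $\delta>\frac23$. Define

$$s=\frac{\|m\|^2}{2K},\qquad\nu=\frac{H+\lambda\|m\|^2}{K\lambda},\qquad A=\frac HK+s\lambda=\lambda(\nu-s).$$

By (8), we have $0\le s\le\frac12$, $0\le\nu\le1$, $0\le A\le\lambda$ and $H+G\le K\lambda\nu$. Since $\theta\gamma=\gamma-\theta/(K\lambda)$,

$$T\le\gamma(H+K\lambda\nu)-\theta\nu\le A-\frac A{2K}-\frac\nu2.\tag{9}$$

The identity

$$2\tilde k=\|\phi+\phi'-m\|^2+\|m\|^2-\|\phi\|^2-\|\phi'\|^2$$

shows that $\tilde k\ge-b$ for $b=K(1-s)$. Moreover, $H/b=(A-s\lambda)/(1-s)\le A$. Apply Lemma A.1(ii) to $f=\tilde k/b$ and multiply by $1-s$:

$$(1-s)R\ \ge\ \frac HK-\frac H{2bK}-\frac15\ \ge\ A-s\lambda-\frac A{2K}-\frac15.\tag{10}$$

Lemma A.2 says that $\lambda-R\le\delta$. Combining it with (9) and (10) gives the first inequality below, and combining it with (9) alone gives the second:

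$$R-T\ge\frac\nu2-\frac15-s\delta,\qquad R-T\ge\frac\nu2+(1-\nu)\lambda+s\lambda-\delta.$$

Multiply the first by $\lambda$ and the second by $\delta$, and add. The terms in $s$ cancel, leaving

$$(\lambda+\delta)(R-T)\ \ge\ \nu\,\frac{\lambda+\delta}2+(1-\nu)\lambda\delta-\frac\lambda5-\delta^2\ \ge\ \frac{3\lambda}{10}+\frac\delta2-\delta^2.$$

The last step uses $\lambda\delta\ge(\lambda+\delta)/2$, which holds because $1/\lambda+1/\delta<2$.

Finally, put $t=\log(\lambda+\frac12)>0$. Then $\delta=(1+t)/2$ and $\lambda\ge\frac12+t+\frac{t^2}2+\frac{t^3}6$, so

$$\frac{3\lambda}{10}+\frac\delta2-\delta^2\ \ge\ \frac{3+t(1-t)^2}{20}>0.$$

Thus $R\ge T$ in both cases. $\square$
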